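# The Number of Sufficient Statistics of a Glivenko-Cantelli Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that for $q<2$ the number of linear statistics needed to identify a member of a convex class in $L_q$, uniformly in the measure, is equivalent to the fat-shattering dimension of the class. In $L_2$ the equivalence holds up to logarithmic factors, at least one of which is necessary, and for $q>2$ it fails by a power which we determine. For randomized statistics the critical exponent is $3$. For arbitrary classes with $\mathrm{fat}_t=O(t^{-p})$ we find the exact worst-case number of statistics in $L_2$: its order is $\varepsilon^{-p}$ if $p\ne2$, and $\varepsilon^{-2}(\log\log\varepsilon^{-1})^2$ if $p=2$.

## 1 Introduction

A member of a $d$-dimensional space of functions is determined by $d$ linear measurements, and by no fewer. Mendelson and Tishby [12] studied the analogous question for learnable classes: how many linear combinations of point evaluations, or *sufficient statistics*, identify a member of $F$ to within $\varepsilon$ in $L_2(\mu)$? When $\mathrm{fat}_t(F)=O(t^{-p})$, Mendelson [10] gave bounds of order $\varepsilon^{-2}$, $\varepsilon^{-2}\log^2\varepsilon^{-1}$ and $\varepsilon^{-2(p-1)}$ for $p<2$, $p=2$ and $p>2$ respectively. (His $\varepsilon$ is the square of ours.) Later tools [11, 15, 18] give $\varepsilon^{-p}$ for $p<2$, and the same up to logarithms for $p\ge2$.

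These arguments use Gaussian averages or plain random samples, and their bounds involve either the dimension at many scales or a power of $1/\varepsilon$. They leave open whether the number of statistics is governed by the dimension itself.

Our main result, Theorem 7, answers this for every convex class. If $d=\mathrm{fat}_\varepsilon(F)$ and $q<2$, then $O(d)$ statistics give accuracy $C\varepsilon$ in $L_q(\mu)$ for any $\mu$, while for some $\mu$ accuracy $c\varepsilon$ requires $d/2$ statistics. The bound depends neither on the size of the functions nor on any other scale. In $L_2$ it becomes $O(d\log^6d)$. Together with Theorem 8, it shows that the worst-case number of statistics is, up to logarithms,

$$d^{\max(1,\,q-1)}\ \text{ (deterministic)},\qquad d^{\max(1,\,q-2)}\ \text{ (randomized)},$$

and that $O(d)$ holds exactly when $q<2$ and $q<3$ respectively. By comparison, one may need order $d^q$ point evaluations, and the random sections used in [10] may need codimension $d^2/\log d$ in $L_2$. In the last section we drop convexity and determine the exact order in the problem treated in [10].

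The main proof has two parts. First, fixing the values of a convex class at $O(d)$ well-chosen points forces its dimension to decay like $1/t$ at all larger scales. Second, a class with this decay is identified by its sums over random pools of sample points. The closest earlier results we know on general convex classes are the coordinate section theorems of Rudelson and Vershynin [18], and Ullrich's bound [19] on the error of $n$ point evaluations in the uniform norm by $n+1$ times the entropy number. Isolating large coordinates by hashing, with one sampling rate for each height, is an idea from sparse recovery and streaming [2, 3, 9].

We turn to notation and to the known results we shall need. Classes are uniformly bounded. As is customary, suprema and selections are assumed to be measurable; this is automatic when $\mu$ is finitely supported. We write $[n]=\{1,\dots,n\}$, $|x|_r$ for the $\ell_r$ norm, and $F/\sigma\subset\mathbb R^\sigma$ for the restriction of $F$ to a finite set $\sigma$. Constants $c,C$ are absolute unless stated otherwise, and $C_q$ depends only on $q$.

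**Definition 1.** A finite set $\sigma\subset\Omega$ is *$t$-shattered* by $F$ if there is $w\in\mathbb R^\sigma$ such that for every $I\subset\sigma$ some $f\in F$ satisfies $f\ge w+t$ on $I$ and $f\le w-t$ on $\sigma\setminus I$. The supremum of the sizes of such sets is $\mathrm{fat}_t(F)$.

If $F$ is convex, then $F/\sigma$ contains the cube $w+[-t,t]^\sigma$, as one sees by correcting one coordinate at a time.

**Definition 2.** A *statistic* is a finite linear combination of point evaluations. Let $\mathrm{suf}_q(\varepsilon,F)$ be the least $k$ such that for every probability measure $\mu$ there are $k$ statistics with the property that any $f,g\in F$ which agree on them satisfy $\|f-g\|_{L_q(\mu)}\le\varepsilon$.

Let $\mathrm{rsuf}_q(\varepsilon,F)$ be the least $k$ such that for every $\mu$ there is a random choice of $k$ statistics and of a decoder which, for each fixed $f\in F$, maps the $k$ values to a function within $\varepsilon$ of $f$ in $L_q(\mu)$ with probability at least $2/3$.

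In both cases, if $\mu$ is finitely supported then only its atoms may be evaluated.

Clearly $\mathrm{rsuf}_q\le\mathrm{suf}_q$. The next statement combines the Brunn-Minkowski inequality with two inequalities of Rogers and Shephard [16, 17].

**Theorem 1.** *A bounded convex set $L\subset\mathbb R^m$ satisfies $2^m\mathrm{vol}(L)\le\mathrm{vol}(L-L)\le4^m\mathrm{vol}(L)$. If $L\subset\mathbb R^n\times\mathbb R^m$ is bounded, convex and symmetric, $L'$ is its projection on $\mathbb R^n$ and $L''$ is its section by $\{0\}\times\mathbb R^m$, then $\mathrm{vol}(L')\,\mathrm{vol}(L'')\le\binom{n+m}{m}\mathrm{vol}(L)$.*

The following is due to Haussler, Littlestone and Warmuth [7].

**Theorem 2.** *A set $A\subset\{0,1\}^m$ of VC dimension at most $d$ spans at most $d|A|$ edges of the cube.*

For the lower bounds we use the reweighting lemma of Cohen et al. [5, Lemma 1].

**Theorem 3.** *For every $k\times N$ matrix $A$ and $\beta>0$ there is a diagonal matrix $W$ with entries in $[0,1]$, at most $k/\beta$ of whose diagonal entries differ from $1$, such that the orthogonal projection $P$ onto the row space of $AW$ satisfies $P_{ii}\le\beta$ for all $i$.*

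Finally, if $Z$ is a sum of independent $[0,1]$-valued random variables, and if $\xi_j$ are independent and symmetric, then

$$\Pr\{Z>2\mathbb EZ+u\}\le e^{-u},\tag{1}$$

$$\mathbb E\Big(\sum\xi_j\Big)^4\le3\Big(\sum\mathbb E\xi_j^2\Big)^2+\sum\mathbb E\xi_j^4 .\tag{2}$$

## 2 The Localization Theorem

For a linear space, good interpolation points are classically found by maximizing a determinant. For a convex class we maximize a volume, with a penalty for each point used. The first lemma limits the number of points this can select.

**Lemma 1.** *Let $L\subset\mathbb R^m$ be bounded and convex, with $\mathrm{fat}_\varepsilon(L)\le d$ and $m>4d$. Let $L_i$ be the projection of $L$ which omits coordinate $i$. Then $\mathrm{vol}(L)\le4\varepsilon\,\mathrm{vol}(L_i)$ for some $i$.*

*Proof.* Suppose not. Lines meet $L$ in intervals, so for every $i$

$$\mathrm{vol}\{x\in L:\ x+2\varepsilon e_i\in L\}\ge\mathrm{vol}(L)-2\varepsilon\,\mathrm{vol}(L_i)\ge\tfrac12\mathrm{vol}(L)>0 .$$

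For $z\in\mathbb R^m$ the set $A_z=\{a\in\{0,1\}^m: z+2\varepsilon a\in L\}$ has VC dimension at most $d$. The integral of $|A_z|$ over $z$ is $2^m\mathrm{vol}(L)$. The cube has $m2^{m-1}$ edges, so the integral of the number of edges of $A_z$ is at least $m2^{m-2}\mathrm{vol}(L)$. Theorem 2 gives $m\le4d$, a contradiction. ∎

**Theorem 4.** *Let $F$ be convex with $\mathrm{fat}_\varepsilon(F)\le d$, where $d\ge1$. There is a set $\sigma$ of at most $9d$ points such that $H=\{f-g:\ f,g\in F,\ f=g\text{ on }\sigma\}$ satisfies*

$$\mathrm{fat}_t(H)\le\frac{1800\,d\varepsilon}{t}\qquad\text{for all }t\ge200\varepsilon .$$

*Moreover, the members of $H$ are bounded by $1800d\varepsilon$.*

*Proof.* Put $K=F-F$. For a class $G$ let $V_G(\sigma)=\mathrm{vol}(G/\sigma)$, with $V_G(\emptyset)=1$, and let $M_G(\lambda)=\sup_\sigma\lambda^{-|\sigma|}V_G(\sigma)$. By Lemma 1, the supremum defining $M_F(4\varepsilon)$ may be restricted to $|\sigma|\le4d$. It is therefore finite and at most $4^{4d}M_F(16\varepsilon)$. By Theorem 1, every $\sigma$ satisfies

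$$(32\varepsilon)^{-|\sigma|}V_K(\sigma)\le2^{-|\sigma|}M_F(4\varepsilon)\le2^{8d-|\sigma|}M_F(16\varepsilon)\le2^{8d-|\sigma|}M_K(32\varepsilon).$$

The first inequality shows that $M_K(32\varepsilon)$ is finite. Choose $\sigma$ for which the left side is at least $\frac12M_K(32\varepsilon)$. Then $n=|\sigma|\le8d+1\le9d$.

Let $\rho$ be a set of $m\ge1$ points which is $t$-shattered by $H$. It is disjoint from $\sigma$. The set $H/\rho$ is a central coordinate section of $K/(\sigma\cup\rho)$, and it contains a cube of side $2t$. By Theorem 1 and the choice of $\sigma$,

$$(2t)^mV_K(\sigma)\le\binom{n+m}{m}V_K(\sigma\cup\rho)\le\Big(\frac{e(n+m)}m\Big)^m\,2(32\varepsilon)^m\,V_K(\sigma).$$

Hence $t\le100\varepsilon(1+n/m)$, which for $t\ge200\varepsilon$ gives $m\le200\varepsilon n/t$. The last assertion follows because $H$ is symmetric, so $|f(\omega)|\ge t$ for some $f\in H$ implies that $\{\omega\}$ is $t$-shattered. ∎

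## 3 Pooling Estimates

No convexity is assumed in this section.

### 3.1 Level Sets on a Sample

The proof of the next lemma is the halving argument of Alon, Hanneke, Holzman and Moran [1]. We include it because we need the dependence on the ratio $n/v$.

**Lemma 2.** *Let $\mathrm{fat}_{t/2}(H)\le v$ with $v\ge1$, and let $\omega_1,\dots,\omega_n\in\Omega$. There is a family $\mathcal A$ of subsets of $[n]$ with $\log|\mathcal A|\le3v\log^2(e+en/v)$, such that for every $f\in H$ some $A\in\mathcal A$ satisfies*

$$\{l:|f(\omega_l)|>2t\}\subset A\subset\{l:|f(\omega_l)|>t\}.$$

*Proof.* Put $\Lambda=e+en/v$. For $r\ge v$ there are at most $\Lambda^r$ subsets of $[n]$ of size at most $r$.

Say that $f$ gives $l$ the label $1$ if $f(\omega_l)>2t$, the label $0$ if $f(\omega_l)\le t$, and no label otherwise. For $V\subset H$ let $\mathrm{sh}(V)$ count the subsets of $[n]$ on which $V$ realizes all labellings, the empty set being counted when $V\neq\emptyset$. Then $\mathrm{sh}(H)\le\Lambda^v$. If $V_b$ consists of the members of $V$ which give $l$ the label $b$, then $\mathrm{sh}(V)\ge\mathrm{sh}(V_0)+\mathrm{sh}(V_1)$, because $l$ can be added to any set counted twice.

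Given $f$, start with $V=H$ and run through $l=1,\dots,n$. Let $b$ maximize $\mathrm{sh}(V_b)$, with ties going to $0$. If $f$ gives $l$ the label $1-b$, record $1-b$ and replace $V$ by $V_{1-b}$. Otherwise record $b$ and keep $V$.

Each replacement at least halves $\mathrm{sh}(V)$, and $f$ stays in $V$, so there are at most $r=v\log_2\Lambda$ replacements. Their positions determine the record, so there are at most $\Lambda^r$ records. The positions recorded as $1$ form a set between $\{f>2t\}$ and $\{f>t\}$. Take its union with the corresponding set for $-f\in-H$. ∎

Let $X_1,\dots,X_N$ be independent with law $\mu$, and put $n_t(f)=|\{l:|f(X_l)|>t\}|$. The next lemma is proved by the usual double sampling argument.

**Lemma 3.** *Let $H,t,v$ be as above and let $E\ge3v\log^2(e+2eN/v)$. With probability at least $1-4e^{-E}$, every $f\in H$ satisfies*

$$N\mu\{|f|>2t\}\le6n_t(f)+32E,\tag{3}$$

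$$n_{2t}(f)\le6N\mu\{|f|>t\}+16E.\tag{4}$$

*Proof.* Let $n'_t$ refer to an independent copy of the sample. Condition on the $N$ unordered pairs $\{X_l,X_l'\}$, and apply Lemma 2 to the $2N$ points. If $n_{2t}(f)>3n'_t(f)+16E$ for some $f$, then some $A\in\mathcal A$ has $|A|>16E$ and more than three quarters of its elements in the first sample. By Hoeffding's inequality this has probability at most $e^{-|A|/8}\le e^{-2E}$ for each $A$, and hence at most $e^{-E}$ in total. The same holds with the samples exchanged.

If $f$ violates (4), then $n_{2t}(f)>3n_t'(f)+16E$ with conditional probability at least $1/2$, by Markov's inequality. If $f$ violates (3), then $n'_{2t}(f)>3n_t(f)+16E$ with conditional probability at least $1/2$, by Chebyshev's inequality. ∎

### 3.2 Sums over Random Pools

For the rest of the section, $H$ is a class bounded by $2^J$, and

$$D_j=\sup_{1/2\le t\le2^j}t\cdot\max\{1,\mathrm{fat}_t(H)\},\qquad\alpha_j=j^{-2}2^{-qj}.$$

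The idea is that a value of height $h$ is visible in the sum over a pool of about $h$ points, unless the rest of the pool cancels it. A class of small dimension cannot arrange this cancellation in many pools at once.

**Theorem 5.** *For every $\mu$ and $1\le q<\infty$ there are at most*

$$C_q\sum_{j=1}^Jj^5\,2^{(q-2)j}D_j$$

*statistics such that every $f\in H$ on which they vanish satisfies $\|f\|_{L_q(\mu)}\le22$.*

*Proof.* We build statistics for each $j\in[J]$ separately. Let $a=a(q)$ be large, and put

$$h=2^j,\quad G=aj^2D_j,\quad E_i=2^{-i}G,\quad s=\Big\lceil\frac{24jG}h\Big\rceil,\quad N=\Big\lceil\frac{7s}{\alpha_j}\Big\rceil,\quad k=\Big\lceil\frac{3000N}h\Big\rceil .$$

Thus $N\ge7sh$, $k\ge256s$ and $k\le Caj^52^{(q-2)j}D_j$. Draw $X_1,\dots,X_N$ from $\mu$, and place each index independently in one of $k$ pools, chosen uniformly. The statistics are the sums of $f(X_l)$ over the pools.

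For $0\le i\le j+1$, the number $v_i=2^{1-i}D_j\ge1$ bounds $\mathrm{fat}_{2^{i-1}}(H)$. We have $E_i/v_i=aj^2/2$ and $N/v_i\le Caj^52^{qj}$. So for large $a$, Lemma 3 applies with $t=2^i$ and $E=E_i$. Also, Lemma 2 gives for the sample a family $\mathcal A_i$ with $|\mathcal A_i|\le e^{E_i}$.

From each member of $\mathcal A_j$ of size at least $s$, select a subset $S$ of size $s$, independently of the pools. Let $m(S,T)$ count the indices in $T\setminus S$ which share a pool with an element of $S$. We require the following of every selected $S$.

1. At least $s/2$ elements of $S$ share their pool with no other element of $S$.
2. $m(S,T)\le2|T|s/k+3E_i$ for $0\le i\le j-2$ and $T\in\mathcal A_i$, and also for $i=0$ and $T=[N]$.

If the first property fails, then at least $s/4$ elements of $S$ fall in a pool occupied by an earlier element of $S$. For a given $S$ this has probability at most $2^s(s/k)^{s/4}\le2^{-s}$, and $s\ge24E_j$. For a given pair $(S,T)$, the second property fails with probability at most $e^{-3E_i}$, by (1) after conditioning on the pools of $S$. Hence both properties, and (3) and (4) for all $0\le i\le j+1$, hold except with probability $(5j+9)e^{-aj^2/2}$. For large $a$ these probabilities sum to less than $1/10$. Fix an outcome which is good for all $j$.

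Let all the statistics vanish on $f\in H$, and put $p_i=\mu\{|f|>2^i\}$. We prove by induction on $j$ that

$$p_{j+2}\le\alpha_j.\tag{5}$$

The induction hypothesis gives $\sum_{0\le i\le j-3}2^ip_i\le7+4\sum_l l^{-2}\le14$. Using $n_1(f)\le N$ and (4),

$$N+\sum_{i=0}^{j-2}2^in_{2^i}(f)\le2N+12\cdot14N+32jG\le171N.\tag{6}$$

Suppose that $n_{2h}(f)\ge s$. Then $|f(X_l)|>h$ throughout some selected set $S$. Consider a pool with exactly one element of $S$. Its sum is zero, so the numbers $\min(|f(X_l)|,h)$ over its other indices add up to at least $h$. If $T_i\in\mathcal A_i$ is the set associated with $f$, then $|T_i|\le n_{2^i}(f)$ and

$$\min(|f(X_l)|,h)\le2+\sum_{i=0}^{j-2}2^{i+1}\chi_{T_i}(l).$$

The two properties and (6) now give

$$\frac{sh}2\le2m(S,[N])+\sum_{i=0}^{j-2}2^{i+1}m(S,T_i)\le\frac{4s}k\cdot171N+6jG<\frac{sh}4+\frac{sh}4 ,$$

a contradiction. So $n_{2h}(f)<s$, and (3) yields $Np_{j+2}\le6s+32E_{j+1}\le7s$. This proves (5). Finally,

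$$\|f\|_{L_q(\mu)}^q\le8^q+\sum_{j=1}^J2^{q(j+3)}p_{j+2}\le8^q(1+\pi^2/6)\le22^q .\qquad∎$$

### 3.3 Randomized Statistics

When $f$ is fixed in advance, random signs allow pools of size about $h^2$. We combine the estimator of [3] with the same induction over heights.

**Theorem 6.** *For every $\mu$ and $2\le q<\infty$ there is a random family of at most*

$$C_q\sum_{j=1}^Jj^5\,2^{(q-3)j}D_j$$

*statistics with the following property. For every class $F'$ with $F'-F'\subset H$ there is a decoder which recovers each $f\in F'$ to within $11$ in $L_q(\mu)$ with probability at least $2/3$.*

*Proof.* At level $j$ put

$$h=2^j,\quad E=aj^2D_j/h,\quad N_j=\lceil100E/\alpha_j\rceil,\quad k=\lceil7000N_j/h^2\rceil,$$

and let $r$ be the least odd integer with $2^r\ge200j^2/\alpha_j$. Draw a fresh sample of size $N_j$. For large $a=a(q)$, (3) holds on it with $t=h$, except with probability $4e^{-aj^2}$.

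Repeat the following $r$ times, independently: place the indices at random in $k$ pools, give them independent random signs, and take the signed sums of $f(X_l)$ over the pools. This produces $rk\le C_qj^52^{(q-3)j}D_j$ statistics.

The decoder starts from any $f_0\in F'$. Given $f_{j-1}$, it computes the level $j$ statistics of $g=f-f_{j-1}$ by linearity. In each repetition it estimates $g(X_l)$ by the sign of $l$ times the sum over the pool of $l$. Let $y_l$ be $f_{j-1}(X_l)$ plus the median of these $r$ estimates. Call $f'$ *$j$-consistent* if $|f'(X_l)-y_l|>h/2$ for at most $\alpha_jN_j/20$ indices. The decoder takes as $f_j$ any member of $F'$ which is $i$-consistent for all $i\le j$, and stops if there is none.

Suppose that at all levels $i\le j$ inequality (3) holds and $f$ is $i$-consistent. Then $f_j$ exists, and $|f-f_j|>2^i$ at no more than $\alpha_iN_i/10$ indices of the $i$-th sample. By (3),

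$$\mu\{|f-f_j|>2^{i+1}\}\le\alpha_i\qquad(1\le i\le j).\tag{7}$$

Condition on the levels below $j$, and assume (7) for $f_{j-1}$. Then $g$ is fixed and $\mathbb E_\mu\min(g^2,h^2)\le16+\sum_i4^{i+2}\alpha_i\le43$. Since $N_j/h^2\ge aj^2$, (1) shows that, except with probability $e^{-aj^2}$,

$$Z=\sum_l\min\big(g(X_l)^2/h^2,1\big)\le87N_j/h^2 .$$

Fix such a sample and an index $l$. In one repetition, the pool of $l$ contains another index with $|g|>h$ with probability at most $Z/k$. The other indices with $|g|\le h$ contribute a sum of variance at most $h^2Z/k$. So the estimate errs by more than $h/2$ with probability at most $5Z/k\le1/16$, and the median does so with probability at most $2^{-r}$. By Markov's inequality, $f$ is $j$-consistent except with probability $1/(10j^2)$.

For large $a$ all the failure probabilities sum to less than $1/3$. Outside these events, (7) with $j=J$ gives $\|f-f_J\|^q_{L_q(\mu)}\le4^q(1+\pi^2/6)$. ∎

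## 4 Sufficient Statistics of Convex Classes

### 4.1 The Characterization

**Theorem 7.** *Let $F$ be convex, let $d=\mathrm{fat}_\varepsilon(F)$ satisfy $1\le d<\infty$, and let $1\le q<\infty$. Then*

$$\mathrm{suf}_q(\varepsilon/100,F)\ge\mathrm{rsuf}_q(\varepsilon/100,F)\ge d/2,$$

$$\mathrm{suf}_q(10^4\varepsilon,F)\le C_q\begin{cases}d&\text{if }q<2\\ d^{q-1}\log^6(2d)&\text{if }q\ge2,\end{cases}$$

$$\mathrm{rsuf}_q(10^4\varepsilon,F)\le C_q\begin{cases}d&\text{if }q<3\\ d^{q-2}\log^6(2d)&\text{if }q\ge3.\end{cases}$$

*Proof.* For the upper bounds, rescale so that $\varepsilon=1/400$. If $\mu$ is finitely supported, restrict $F$ to its atoms. Take $\sigma$ and $H$ from Theorem 4, and choose $J$ with $4.5d\le2^J<9d$. Then $H$ is bounded by $2^J$, and $D_j\le9d$ for $j\le J$. Use the point evaluations on $\sigma$ together with the statistics of Theorem 5 or Theorem 6. In the second case, $F'$ is the set of members of $F$ with the observed values on $\sigma$, and $q<2$ follows from $q=2$. Summing over $j$ gives the stated bounds.

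For the lower bound, let $\mu$ be uniform on an $\varepsilon$-shattered set of size $d$. The restriction of $F$ contains a cube $Q\subset\mathbb R^d$ of side $2\varepsilon$. Fix a $k\times d$ matrix $A$ of rank $k\le d/2$ and a decoder $\Delta$, and let

$$U=\{x\in Q:\ |x-\Delta(Ax)|_1\le\varepsilon d/100\}.$$

Choose a set $\tau$ of $k$ columns which maximizes $|\det A_\tau|$. The zonotope $AQ$ has volume at most $2^d(2\varepsilon)^k|\det A_\tau|$. The map $x\mapsto(Ax,x_{\tau^c})$ multiplies volume by $|\det A_\tau|$. Over each point of $AQ$, the image of $U$ lies in an $\ell_1^{d-k}$ ball of radius $\varepsilon d/100$. Therefore

$$\frac{\mathrm{vol}(U)}{\mathrm{vol}(Q)}\le2^d\,\frac{(d/100)^{d-k}}{(d-k)!}\le2^d\Big(\frac{2e}{100}\Big)^{d/2}<\frac12 .$$

Averaging over a random pair $(A,\Delta)$ gives some $x\in Q$ which is recovered with probability at most $1/2$, even in $L_1(\mu)$. ∎

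*Remark 1.* For $q<2$, continuous nonlinear statistics do no better, up to constants. Let $T:Q\to\mathbb R^k$ be continuous, with $k\le d/2$, and translate $Q$ so that it is centered at $0$. Choose $a_1,\dots,a_d\in\mathbb R^{k+1}$, any $k+1$ of which are independent. For $y\in S^k$ let $x_i(y)$ be $M\langle y,a_i\rangle$ truncated to $[-\varepsilon,\varepsilon]$. For large $M$, compactness shows that every $x(y)$ has at least $d-k$ coordinates equal to $\pm\varepsilon$. By the Borsuk-Ulam theorem, $T$ identifies some pair $\pm x(y)$, and their $L_1(\mu)$ distance is at least $\varepsilon$.

### 4.2 The Critical Exponents

One example shows that the thresholds and the powers in Theorem 7 are optimal. Let

$$K_d=\Big\{x\in\mathbb R^{\mathbb N}:\ \sum_l(|x_l|-1)_+\le d\Big\}.$$

This class is convex and symmetric. Its restriction to a $2$-shattered set contains the vector $(2,\dots,2)$, so $\mathrm{fat}_2(K_d)\le d$.

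**Theorem 8.** *For every $R\ge1$ and $q\ge2$ there is $c=c(q,R)>0$ such that for all large $d$,*

$$\mathrm{suf}_q(R,K_d)\ge c\begin{cases}d\log d&\text{if }q=2\\ d^{q-1}&\text{if }q>2,\end{cases}\qquad\mathrm{rsuf}_q(R,K_d)\ge c\,d^{q-2}\log d\quad\text{if }q\ge3 .$$

The case $q>2$ uses the vector $e_i-Pe_i$, as in [4]. The randomized case hides a spike in noise, as in [14], except that the noise must now be bounded.

*Proof.* The measure will be uniform on $[N]$, so the statistics form a $k\times N$ matrix $A$. Take $W$ and $P$ from Theorem 3, and let $I=\{i:W_{ii}=1\}$. Then

$$Au=AWPu\qquad\text{for every }u\text{ supported on }I.\tag{8}$$

With $y=Pu$, the vector $x=u-Wy$ lies in $\ker A$. It belongs to $K_d$ provided that

$$|u|_1+\sum_l(|y_l|-1)_+\le d.\tag{9}$$

Since $0\in K_d$, in the deterministic cases it suffices to find such an $x$ of norm greater than $R$.

*The case $q>2$.* Let $N=\lfloor(d/8R)^q\rfloor$, $k\le N/d$ and $\beta=2/d$. Take $u=(d/2)e_i$ with $i\in I$. Then $\sum(|y_l|-1)_+\le|y|_2^2\le d/2$, so (9) holds. Also $x_i\ge d/4$, and hence $\|x\|_{L_q(\mu)}\ge2R$.

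*The case $q=2$.* Let $k=\lfloor cd\log d\rfloor$, $N=\lceil d\log^3d\rceil$, $\beta=2k/N$ and $\kappa=100R^2$. Then $|I|\ge N/2$. Let $h$ be one of the $b\asymp\log d$ powers of two in $[d^{1/8},d^{1/4}]$. Let $u_j$, $j\in I$, be independent and symmetric, with values $0,\pm h$ and variance $\kappa$.

We have $\mathbb E|u|_1\le\kappa N/h=o(d)$ and $\mathbb E|y|_2^2\le\kappa k=o(N)$. The size of the support of $u$ is binomial, with mean tending to infinity. So with probability $1-o(1)$,

$$|u|_1\le d/2,\qquad|x|_2\ge|u|_2-|y|_2\ge2R\sqrt N .$$

Write $y_l=y_l'+y_l''$, where $y'_l$ collects the terms $P_{lj}u_j$ with $h|P_{lj}|\le1$. Then $(|y_l|-1)_+\le(y_l')^4+|y''_l|$. Put $\psi(z)=\min(z^2,1/z)$. Applying (2) to $y'$ and the triangle inequality to $y''$,

$$\mathbb E\sum_l(|y_l|-1)_+\le3\kappa^2\sum_lP_{ll}^2+\kappa\sum_{l,j}P_{lj}^2\,\psi(h|P_{lj}|).$$

The first term is at most $3\kappa^2\beta k=o(d)$. For every $z$, the sum of $\psi(hz)$ over all powers of two $h$ is at most $4$. Since $\sum P_{lj}^2\le k$, for some $h$ the second term is at most $4\kappa k/b$, which is at most $d/8$ if $c$ is small. For this $h$, Markov's inequality gives $\sum(|y_l|-1)_+\le d/2$ with probability at least $1/2$. Hence some outcome satisfies both (9) and $\|x\|_{L_2(\mu)}\ge2R$.

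*The randomized case.* Let $N=\lfloor(d/8R)^q\rfloor$ and $k=\lfloor cNd^{-2}\log N\rfloor$. Let $i$ be uniform on $[N]$, and let $z$ be independent of $i$, with density $\varphi$ proportional to $\prod_l(1-z_l^2)^2$ on $[-1,1]^N$. Then $z+de_i\in K_d$. By averaging, it suffices to show that every fixed $A$ and $\Delta$ recover this vector with probability at most $1/2$.

An error of $R$ in $L_q(\mu)$ is an error of at most $d/8$ in each coordinate. So success implies $z+de_i\in U_i$, where $U_i$ is the set of $x$ for which coordinate $i$ of $\Delta(Ax)$ is strictly the largest. The sets $U_i$ are disjoint and invariant under $\ker A$.

Take $\beta=10k/N$, so that $|I|\ge9N/10$. For $i\in I$, (8) allows us to replace $de_i$ by $v=dWPe_i$. Here $|v|_2^2\le10c\log N$ and $|v|_\infty\le d\beta=O(d^{-1}\log N)$.

Except with probability $C\sum|v_l|^3=o(1)$, we have $1-|z_l|\ge2|v_l|$ for all $l$. On this event Taylor's formula gives

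$$\log\frac{\varphi(z)}{\varphi(z+v)}\le\sum_l\frac{4v_lz_l}{1-z_l^2}+C\sum_l\frac{v_l^2}{(1-|z_l|)^2}.$$

Since $\mathbb E(1-|z_l|)^{-2}<\infty$, the first sum has mean zero and variance at most $C|v|_2^2$, and the second has mean at most $C|v|_2^2$. So for small $c$ and large $d$, $\varphi(z)\le\sqrt N\varphi(z+v)$ with probability at least $4/5$. A change of variables gives

$$\Pr\{z+v\in U_i\}\le\tfrac15+\sqrt N\,\Pr\{z\in U_i\}.$$

Averaging over $i$, the probability of success is at most $\frac1{10}+\frac15+N^{-1/2}<\frac12$. ∎

The correct powers of the logarithm are not determined by these results. For $\mathrm{suf}_2$ the power lies between $1$ and $6$.

*Remark 2.* The same class separates pooling from the earlier methods. For any $q\ge1$ and $N=\lfloor(d/8R)^q\rfloor$, point evaluations must cover all of $[N]$, since each $de_i$ is in $K_d$. Now let $q=2$, and let $P$ be a uniformly random projection of rank $k\le c(R)d^2/\log d$. By rotation invariance, with probability at least $0.9$ we have $P_{11}\le1/2$ and $|P_{1l}|\le C\sqrt{k\log N}/N\le2/d$ for all $l\ne1$. Then $(d/2)(e_1-Pe_1)$ lies in $K_d\cap\ker P$ and has norm at least $2R$.

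## 5 Arbitrary Classes of Polynomial Growth

We return to the setting of [10]. In this section constants may depend on $p$ and $\gamma$.

**Theorem 9.** *Fix $p>0$ and $\gamma\ge1$. Let $S(\varepsilon)$ be the supremum of $\mathrm{suf}_2(\varepsilon,F)$ over all classes of functions into $[-1,1]$ with $\mathrm{fat}_t(F)\le\gamma t^{-p}$ for every $t>0$. As $\varepsilon\to0$,*

$$S(\varepsilon)\asymp\begin{cases}\varepsilon^{-p}&\text{if }p\ne2\\ \varepsilon^{-2}(\log\log\varepsilon^{-1})^2&\text{if }p=2.\end{cases}$$

The lower bound $c\varepsilon^{-p}$ follows from Theorem 7, applied to $[-100\varepsilon,100\varepsilon]^d$ with $d=\lfloor(100\varepsilon)^{-p}\rfloor$. The upper bounds combine Lemma 3 with known tools. The main point is that the iterated logarithm is necessary.

### 5.1 The Upper Bound

Put $H=F-F$. By [18, Section 6], $\log N(t,F,L_2(\nu))\le Ct^{-p}$ for every finitely supported probability measure $\nu$, where $N(t,\cdot,\cdot)$ is the covering number. The same bound then holds for $H$. Since uniform entropy dominates the dimension [10, Theorem 4], $\mathrm{fat}_t(H)\le Ct^{-p}$.

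Apply Lemma 3 at the scales $t=2^i\varepsilon\le2$, $i\ge0$, with $v=Ct^{-p}$ and $C$ so large that the failure probabilities sum to less than $1$. Multiplying (3) by $t^2/N$ and summing, we obtain an empirical measure $\mu_N$ such that for all $f\in H$

$$\|f\|^2_{L_2(\mu)}\le4\varepsilon^2+C\|f\|^2_{L_2(\mu_N)}+\frac CN\sum_tt^{2-p}\log^2(e+Nt^p).$$

The last term is $O(\varepsilon^2)$ if $p>2$ and $N=\lceil\varepsilon^{-p}\rceil$, so in this range point evaluations suffice. It is also $O(\varepsilon^2)$ if $p\le2$ and $N=\lceil\varepsilon^{-2}\log^3\varepsilon^{-1}\rceil$.

For $p\le2$, let $T$ be the set of vectors $f/\|f\|_{L_2(\mu_N)}$ with $f\in H$ and $\|f\|_{L_2(\mu_N)}\ge\varepsilon$. Normalization is $2/\varepsilon$-Lipschitz on these functions, so $T$ has entropy at most $C(u\varepsilon)^{-p}$ at scale $u$. By truncated chaining [10, Lemma 2], its Gaussian average satisfies

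$$\ell(T)\le C\int_\eta^1(u\varepsilon)^{-p/2}du+C\eta\sqrt N .$$

Let $\eta\to0$ if $p<2$, and take $\eta=1/(\varepsilon\sqrt N)$ if $p=2$. This gives $\ell(T)\le C\varepsilon^{-p/2}$ and $\ell(T)\le C\varepsilon^{-1}\log\log\varepsilon^{-1}$ respectively. By Gordon's theorem [6], some subspace of codimension at most $C(1+\ell(T))^2$ misses $T$. The functionals which define it give accuracy $C\varepsilon$.

### 5.2 The Lower Bound for $p=2$

Let $k$ be large, and let $m$ be the largest integer with $16^m\le(\log k)^{1/20}$. Put

$$L=16^m,\qquad N=Lk,\qquad n_l=4^lk\quad(1\le l\le m).$$

Thus $m\asymp\log\log k$ and $n_m=N/\sqrt L$. For $x\in\mathbb R^N$, let $\phi_s(x)$ be $s^{-1/2}$ times the sum of the $s$ largest numbers $|x_i|$. Let $\|x\|_*$ be the maximum of $\phi_s(x)$ over the powers of two $s\le N$. This is a norm, and $\|x\|_*\le|x|_2$. A vector in its unit ball $B_*$ has at most $2t^{-2}$ coordinates of modulus greater than $t$.

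We construct a vector of Euclidean norm about $m\sqrt L$ whose statistics can be cancelled by $m$ layers of low-entropy noise. The first lemma supplies the layers.

**Lemma 4.** *For $k\le n\le N$ there is $G_n\subset\{\pm n^{-1/2}\}^N$ with $\log|G_n|\le Cn$ and the following property. If $P$ is an orthogonal projection of rank at most $k$, $|y|_2\le1$ and $|y|_\infty\le n^{-1/2}$, then $|P(g-y)|_2^2\le2k/n$ for some $g\in G_n$.*

*Proof.* Let $\nu$ be uniform on $\{\pm n^{-1/2}\}^N$, and let $\nu_y$ be the product measure on this set with mean $y$. Let $U$ be the set of $g$ satisfying the required inequality. Markov's inequality gives $\nu_y(U)\ge1/2$. Since $\int(d\nu_y/d\nu)^2d\nu=\prod(1+ny_i^2)\le e^n$, the Cauchy-Schwarz inequality gives $\nu(U)\ge e^{-n}/4$.

The sets $U$ are defined by quadratic inequalities, so they form a class of VC dimension $V\le(N+1)^2$. By [8], some set of at most $C(V/\eta)\log(2V/\eta)$ points meets all members of such a class that have measure at least $\eta$. Take $\eta=e^{-n}/4$. ∎

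**Lemma 5.** *Let $P$ be an orthogonal projection of rank at most $k$ with all $P_{ii}\le2/L$, and let $I\subset[N]$ have size $N/2$. There are a vector $u$ supported on $I$ and a decomposition $Pu=y+y^*$ such that*

$$|u|_2\ge m\sqrt L/2,\quad\|u\|_*\le4,\quad|y|_2\le2m,\quad|y|_\infty\le mn_m^{-1/2},\quad|y^*|_2\le4m,\quad\|y^*\|_*\le5 .$$

*Proof.* Choose $h$ uniformly from the $b\asymp\log N$ powers of two in $[N^{-1/4},N^{-1/8}]$. Given $h$, let $\xi$ be supported on $I$, with independent symmetric coordinates taking the values $0,\pm h$ and having variance $1/N$. Let $u$ be the sum of $M=Lm^2$ independent copies of $\xi$, each with its own $h$. Note that $M^{10}=o(b)$. By Chebyshev's inequality, conditionally on the heights, with probability $1-o(1)$ every copy has $|\xi|_2\le1$, and $|u|_2^2\ge M/4$.

Let $(Q,\theta^2)$ be either $(\mathrm{Id},1/N)$ or $(P,2/(LN))$. In both cases $\sum_jQ_{ij}^2\le N\theta^2$ and $\sum_{i,j}Q_{ij}^2\le N$. Write $Q\xi=w+z$, where $w_i$ collects the terms $Q_{ij}\xi_j$ with $h|Q_{ij}|\le\theta$. If $Q=\mathrm{Id}$, then $w=0$. If $Q=P$, then (2) gives $\mathbb E|w|_2^4\le N\,\mathbb E|w|_4^4\le16/L^2$. So with probability $1-o(1)$, all $M$ copies of $z$ satisfy $|z|_2\le2$.

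Fix $s\le N$ and put $\tau=s^{-1/2}\ge\theta$. Split $z=z'+z''$, where $z'$ collects the terms with $\theta<h|Q_{ij}|\le\tau$. By Hölder's inequality,

$$\phi_s(z)\le\tau|z''|_1+\tau^{-1/2}|z'|_4 .$$

Given $h$, the variance of $z'_i$ is at most $\theta^2$, and each entry of $Q$ contributes to $z'$ for at most $1+\log_2(\tau/\theta)$ values of $h$. Using (2) and summing geometric series in $h$,

$$\mathbb E\,\tau|z''|_1\le\frac2b,\qquad\mathbb E|z'|_4^4\le\frac{3\theta^2(1+\log_2(\tau/\theta))+\frac43\tau^2}{b}\le\frac{5\tau^2}b .$$

Hence $\Pr\{\phi_s(z)>2/M\}\le7M^4/b$. There are $O(b)$ relevant values of $s$, so the probability that two copies exceed $2/M$ at the same $s$ is $O(M^{10}/b)=o(1)$. Outside these events, the sum of the copies of $z$ has $\|\cdot\|_*$-norm at most $4$. For $Q=\mathrm{Id}$ this says that $\|u\|_*\le4$.

For $Q=P$, let $\bar w$ be the sum of the copies of $w$. We have $\mathbb E|Pu|_2^2\le m^2$, $\mathbb E|\bar w|_2^2\le2m^2$ and, by (2), $\mathbb E|\bar w|_4^4\le16m^4/N$. Obtain $y$ from $\bar w$ by setting to zero the coordinates of modulus greater than $mn_m^{-1/2}$. Then $\mathbb E|\bar w-y|_2^2\le16m^2/\sqrt L=o(1)$. With probability at least $1/4-o(1)$, all the preceding events hold together with $|Pu|_2\le2m$, $|\bar w|_2\le2m$ and $|\bar w-y|_2\le1$. Put $y^*=Pu-y$. ∎

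To finish the proof of Theorem 9, consider the class on $[N]$

$$F=\{0\}\cup\big(6B_*+G_{n_1}+\dots+G_{n_m}\big).$$

It is bounded by $7$. Fix $t\le7$. The layers with $n_l^{-1/2}\le t/4$ contribute at most $t/2$ in each coordinate. The other layers have at most $e^{C/t^2}$ sums. A member of $6B_*$ exceeds $t/4$ in modulus on at most $C/t^2$ coordinates. So on a $t$-shattered set, every sign pattern is within Hamming distance $C/t^2$ of one of $e^{C/t^2}$ fixed patterns. Counting patterns gives $\mathrm{fat}_t(F)\le C't^{-2}$, and a fixed multiple of $F$ satisfies the hypothesis of the theorem.

Let $A$ be any $k\times N$ matrix, and let $P_0$ project orthogonally onto its row space. Take $W$ and $P$ from Theorem 3 with $\beta=2/L$. Apply Lemma 5 to a set $I$ of $N/2$ coordinates on which $W_{ii}=1$. Lemma 4, applied to $P_0$ and $Wy/(2m)$, gives $g_l\in G_{n_l}$ whose sum $g$ satisfies $|r|_2\le\sqrt2$, where $r=P_0(Wy/2-g)$. Put

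$$x=g+r+\tfrac12(Wy^*-u).$$

Then $\|x-g\|_*\le6$, so $x\in F$. By (8), $Ax=\frac12A(WPu-u)=0$. Since $|g|_2\le\sqrt L$,

$$|x|_2\ge m\sqrt L/4-2m-\sqrt L-\sqrt2\ge m\sqrt L/8 .$$

Thus $x$ and $0$ have the same statistics, and their distance in $L_2$ of the uniform measure is at least $m/(8\sqrt k)$. Choosing $k=\lfloor c\varepsilon^{-2}(\log\log\varepsilon^{-1})^2\rfloor$ with $c$ small completes the proof. ∎
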